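\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ravg}{R_{\mathrm{avg}}}
\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\hd}{^{\mathrm{h}}}
\newcommand{\tl}{^{\mathrm{t}}}

\theoremstyle{definition}
    \newtheorem{thm}{Theorem}[section]
    \newtheorem{lemma}[thm]{Lemma}
    \newtheorem{cor}[thm]{Corollary}
    \newtheorem{defn}[thm]{Definition}
    \newtheorem*{rethm}{Theorem}
\theoremstyle{remark}
    \newtheorem*{rmk}{Remark}
    \newtheorem*{notation}{Notation}

\title{Error exponents near capacity for the\\ binary adversarial wiretap channel with local reads}
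\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary reads $\rho_r n$ bits about a binary codeword of length $n$, and then flips up to $\rho_w n$ of its coordinates. Wang showed that if the bits read are coordinates, then the rate $C=1-h(\rho_w)-\rho_r$ is achievable with secrecy and vanishing error. We ask how much rate it costs to make the error $2^{-\lambda n}$. If each bit read may be any function of $\log n$ coordinates, we prove that the best rate is exactly $C-2\lambda$ under maximal error and exactly $C-\lambda$ under average error. This holds whenever $0<\lambda\le\rho_w^2C/40$, and as $\rho_w\to1/2$ it holds for $\lambda\le(1/2-o(1))C$. For coordinate reads and average error, we find the best rate in the same range up to a term exponentially small in $1/\rho_r$. The case $\rho_r=0$ shows, for $\lambda$ in that range, that the maximal-error capacity of stochastic codes against an adversary who learns an arbitrary $\lambda n$-bit function of the codeword is $1-h(\rho_w)-2\lambda$.
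\end{abstract}

\section{Introduction}

In the wiretap channel~\cite{wyner,bcc}, a message must reach its receiver while staying hidden from an eavesdropper. The adversarial wiretap channel~\cite{WSN} gives the eavesdropper two more powers. He chooses which $\rho_r$ fraction of the codeword to read, as in~\cite{wt2}, and he uses what he has read to corrupt a $\rho_w$ fraction of it. For binary codes, Wang~\cite{wang} showed that secrecy and reliability can both be had at every rate below
\[C=1-h(\rho_w)-\rho_r.\]
Thus a partly informed adversary costs only the $h(\rho_w)$ that random noise costs, provided that we accept a small probability of error.

In this work we study how small that probability can be. For random noise, the classical answer near capacity is the sphere-packing bound~\cite{SGB}, which computes the chance that the channel makes too many errors. An adversary never makes too many errors, so that argument gives nothing. We know of no published upper bound which matches the achievable exponent below capacity, even for $\rho_r=0$.

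Our answer is exact when the adversary may do a little computation as he reads.

\begin{rethm}[Theorem~\ref{thm:main}, special case] Suppose that each of the $\rho_rn$ bits read may be any function of $\log n$ coordinates, and let $0<\lambda\le\rho_w^2C/40$. The best rate at which secrecy is compatible with decoding error $2^{-\lambda n}$ is $C-2\lambda$ if the error bound must hold for every message, and $C-\lambda$ if it must hold for a uniformly random message.
\end{rethm}

In other words, near capacity the optimal exponent at rate $R$ is $(C-R)/2$ under maximal error and $C-R$ under average error. For $\rho_w\ge0.47$ we prove more: the first formula holds for all $R\ge2\sqrt{1-2\rho_w}\,C$, which is nearly every rate when $\rho_w$ is close to $1/2$. For an adversary who reads only coordinates, we determine the average-error rate up to a small additive term (Theorem~\ref{thm:coord}).

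The exponent also measures what {\em unrestricted} knowledge is worth to an adversary. Wang compares her model with Langberg's $\gamma$-oblivious channels~\cite{obliv}, in which the adversary learns an arbitrary function of the codeword with $\lambda n=(1-\gamma)n$ output bits. Their capacity is listed as open in~\cite{RWL}. For every $\rho_w$ and all small enough $\lambda$, we show that stochastic codes have maximal-error capacity exactly $1-h(\rho_w)-2\lambda$ on these channels, and that Langberg's rate $1-h(\rho_w)-\lambda$ is optimal under average error (Corollary~\ref{cor:leak}).
\medskip

Random codes achieve all of these rates, and the main work is in the upper bound. The two losses of $\lambda$ have different causes. The first is geometric. We show that near capacity, Hamming spheres overlap at least as much as randomly placed spheres of the same density. If the overlap is to be $2^{-\lambda n}$, the code can therefore fill only a $2^{-\lambda n}$ fraction of the space.

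The second loss arises because each message needs $2^{\lambda n}$ encodings between which the adversary cannot decide. Counting encodings does not prove this loss, since the encoder can create a great many of them at little cost in volume by adding light noise. We show that the adversary can attack a whole cluster of nearby encodings at once. Only well-separated encodings protect a message, and those use up volume in full.

\subsubsection*{Organization}

Section~\ref{sec:prelim} gives the model, the precise statements and the related work. The upper bounds are proved in Section~\ref{sec:ub}, and the lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:leak} treats $\gamma$-oblivious channels, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and notation}

\begin{notation} We write $\log$ and $\ln$ for binary and natural logarithms, $h$ for the binary entropy function, and $\bar t$ for $1-t$. Binary words are added modulo $2$ and identified with their supports. Hamming weight and distance are $\abs{x}$ and $d(x,y)$. Throughout, $\rho_w\in(0,1/2)$ and $\rho_r\ge0$ are fixed, and
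\[p=\rho_w,\qquad \theta=1-2p,\qquad P=p\bar p,\qquad c=1-h(p),\qquad C=c-\rho_r.\]
We assume that $C>0$.

A (stochastic) {\em code} of length $n$ with $M$ messages consists of a distribution on $\{0,1\}^n$ for each message, and an arbitrary decoder $D$ from $\{0,1\}^n$ to messages. The message is $\bS$, which is uniform unless we say otherwise, and its encoding is $\bX$. A family of codes has {\em rate} $\liminf_n\frac1n\log M$.
\end{notation}

\begin{defn} A {\bf reading class} is a sequence of sets $\mathcal F_n$ of functions $f\colon\{0,1\}^n\to\{0,1\}^{\lfloor\rho_rn\rfloor}$. The sets $f^{-1}(z)$ are its {\bf cells}. The class is {\bf small} if it has at most $2^{2^{o(n)}}$ cells. It is {\bf rich} if, for every constant $b$ and all large $n$, it contains every function in which each output bit depends on at most $b$ coordinates.
\end{defn}

The functions in which each output bit depends on $\log n$ coordinates form a small and rich class. So do the circuits of size $n^k$, for any fixed $k\ge2$, which are the observations considered in~\cite{RWL}. The coordinate reads of~\cite{wang} form a small class which, for $\rho_r>0$, is not rich.

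\begin{defn} In the {\bf $(\rho_r,\rho_w)$ adversarial wiretap channel} with reading class $\mathcal F$, an adversary who knows the code chooses $f\in\mathcal F_n$, sees $f(\bX)$, and then chooses $e$ with $\abs e\le\rho_wn$. The decoder receives $\bX+e$. The adversary may randomize both choices.
\end{defn}

\begin{defn}[Secrecy] A family has {\bf weak secrecy} if $\max_fI(\bS;f(\bX))=o(n)$. It has {\bf semantic secrecy} if $I(\bS;f(\bX))\le2^{-\Omega(n)}$, uniformly over $f$ and over all distributions of $\bS$.
\end{defn}

\begin{defn}[Reliability] The {\bf average error} of a code is the largest value of $\Pr[D(\bX+e)\ne\bS]$ over all adversaries. Its {\bf maximal error} is the largest value of $\Pr[D(\bX+e)\ne s\mid\bS=s]$ over all messages $s$ and all adversaries.

We let $\Ravg(\lambda)$ be the supremum of the rates of families with semantic secrecy and with average error at most $2^{-\lambda n}$ for all large $n$. We define $\Rmax(\lambda)$ in the same way using maximal error.
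\end{defn}

We can now state our results.

\begin{thm}\label{thm:main} Let the reading class be small and rich. Suppose that either
\begin{itemize}
\item[(a)] $0<\lambda\le\rho_w^2C/40$, or
\item[(b)] $\rho_w\ge0.47$ and $0<\lambda\le\bigl(\tfrac12-\sqrt{1-2\rho_w}\bigr)C$.
\end{itemize}
Then
\[\Rmax(\lambda)=1-h(\rho_w)-\rho_r-2\lambda\qquad\text{and}\qquad\Ravg(\lambda)=1-h(\rho_w)-\rho_r-\lambda.\]
The upper bounds need only weak secrecy.
\end{thm}

\begin{thm}\label{thm:coord} For coordinate reads with $\rho_r>0$, and $\lambda$ as in (a) or (b),
\[C-\lambda\le\Ravg(\lambda)\le C-\lambda+\rho_r\log\bigl(1+2^{-2(c-2\lambda)/\rho_r}\bigr).\]
\end{thm}

\begin{cor}\label{cor:leak} Let $\lambda$ satisfy (a) or (b) with $\rho_r=0$. Consider an adversary who sees an arbitrary $\lfloor\lambda n\rfloor$-bit function of $\bX$ of his choice, and then flips at most $\rho_wn$ bits. If we require vanishing error and no secrecy, then the capacity of stochastic codes is $1-h(\rho_w)-2\lambda$ under maximal error and $1-h(\rho_w)-\lambda$ under average error. Deterministic codes achieve the latter.
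\end{cor}

\begin{rmk} We have not optimized the constants in (a) and (b), but some restriction on $\lambda$ is needed. For $\rho_r=0$ and small $\rho_w$, Gilbert--Varshamov codes have rate $1-h(2\rho_w)$ and never err, so the formulas fail well before $\lambda$ reaches $C/2$.
\end{rmk}

\subsection{Previous work}

\noindent{\bf The binary adversarial wiretap channel.} Our starting point is the following result, whose proof builds on the analysis of myopic adversaries in~\cite{myopic}.

\begin{rethm}[\cite{wang}] For coordinate reads and vanishing average error, the semantic secrecy capacity lies between $C$ and $C+\max_t\bigl[\rho_rh(t)-h(t\bar p+\bar tp)+h(p)\bigr]$.
\end{rethm}

The gap in Theorem~\ref{thm:coord} has the same origin as the gap here. In~\cite{derand}, the rate $C$ is achieved by pseudolinear codes.
\medskip

\noindent{\bf Oblivious adversaries.} For $\rho_r=0$ the capacity is $1-h(\rho_w)$~\cite{CN}. Error exponents for arbitrarily varying channels with shared randomness are bounded in~\cite{HT}. For partial knowledge, Langberg proved the following.

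\begin{rethm}[\cite{obliv}] Against the adversary of Corollary~\ref{cor:leak}, deterministic codes achieve the rate $1-h(\rho_w)-\lambda$ under average error whenever $\lambda<(1-h(\rho_w))/3$.
\end{rethm}

Ruzomberka, Wang and Love~\cite{RWL} showed that no rate is lost if the function has a polynomial-size circuit and $\lambda<1-h(\rho_w)$. They also sketch an argument that unrestricted functions cause a loss for some parameters.
\medskip

\noindent{\bf Manipulation detection.} The factors $1$ and $2$ in Theorem~\ref{thm:main} are familiar from codes which only {\em detect} an additive error of any weight. Failure probability $\epsilon$ costs such a code about $\log(1/\epsilon)$ bits for a random message and $2\log(1/\epsilon)$ bits for a worst-case message~\cite{amd}; see~\cite{AKO} for a version with leakage. Guruswami and Smith~\cite{GS} combine these codes with list decoding to correct oblivious errors. Our upper bound says that, in the range (a) or (b), no code can do better than pay the costs of correction and detection separately.
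\medskip

\noindent{\bf Exponents for random noise.} Building on the distance distribution bound of Litsyn~\cite{litsyn}, Barg and McGregor~\cite{BM} proved that the random coding exponent of the binary symmetric channel is exact on an interval below the critical rate, for crossover probabilities of at least $0.046$. Burnashev~\cite{burnashev} enlarged this region. Those theorems count errors of all weights, so they do not directly give attacks within a weight budget. Section~\ref{sec:pack} follows their plan of combining a distance distribution bound with a reverse union bound. We carry it out on a sphere of radius just above $\rho_wn$, as in the Elias bound, where a moment inequality of Sidelnikov~\cite{sid} is enough.

\section{Rate upper bound}
\label{sec:ub}

We first prove a packing bound for spheres which are allowed to overlap slightly. We then apply it to each error criterion.

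\subsection{Nearly disjoint spheres}
\label{sec:pack}

For $\alpha\in(p,1/2]$, set
\[A=\alpha\bar\alpha,\qquad g=A-P,\qquad q=\frac{\alpha-p}{\theta},\qquad I=\bigl(h(\alpha)-h(p)\bigr)\ln2,\qquad r=\frac{g^2}{P^2}\ln\frac{3P}{g}.\]
Then $q\le1/2$, $\alpha=q\bar p+\bar qp$ and $g=q\bar q\theta^2$. For $t\le1/2$ we have $t\ln(1/t)\ge\bar t\ln(1/\bar t)$, which rearranges to $\ln(\bar t/t)\ge(1-2t)\ln(1/(t\bar t))$. Integrating from $p$ to $\alpha$ gives
\begin{equation}\label{eq:Ig}
I\ge g\ln(1/A)\ge g\ln4.
\end{equation}

Let $L=\ln(1/P)\ge\ln4$. We call $\alpha$ {\em admissible} if $g\le P^2/(50L)$. In that case
\begin{equation}\label{eq:adm}
g\le0.015P^2,\qquad A<p,\qquad r\le g/10.
\end{equation}
For the last inequality, note that $r/g$ increases with $g$ in this range. At the largest allowed $g$ it equals $(\ln150+\ln L+L)/(50L)\le(4.02+2L)/(50L)\le1/10$.

For a length $m$, let $w=\lfloor pm\rfloor$, $k=\lfloor qm\rfloor$, $j=\lfloor qpm\rfloor$ and $a=k+w-2j=\alpha m+O(1)$. For a word $x\in\{0,1\}^m$ of weight $a$, let
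\[\Gamma(x)=\{y:\abs y=k,\ d(x,y)=w\}=\{y:\abs y=k,\ \abs{y\cap x}=k-j\}.\]

\begin{defn} A set $K$ of words of weight $a$ is an {\bf $\varepsilon$-packing} if, for each $x\in K$, at most an $\varepsilon$ fraction of $\Gamma(x)$ lies in $\bigcup_{x'\in K\setminus\{x\}}\Gamma(x')$.
\end{defn}

Each $\Gamma(x)$ contains an $e^{-Im+o(m)}$ fraction of the words of weight $k$. So $e^{rm}$ random centers give an expected overlap of about $e^{-(I-r)m}$. The next theorem says that no choice of centers does better.

\begin{thm}\label{thm:pack} Let $\alpha$ be admissible and $\varepsilon=e^{-(I-r)m}$. Every $\varepsilon$-packing has at most $e^{rm+o(m)}$ elements, where the $o(m)$ term depends only on $p$ and $\alpha$.
\end{thm}

We begin by measuring the intersection of two spheres. Let $x,x'$ have weight $a$ and distance $2\delta m$, where $\delta\le A+o(1)$, and let $i=\lfloor q\delta m\rfloor$. Let $\Lambda(x,x')$ be the set of words with $i$ ones in each of $x\setminus x'$ and $x'\setminus x$, with $k-j-i$ ones in $x\cap x'$, and with $j-i$ ones elsewhere. Since $A<p$, this set is nonempty for large $m$. It is contained in $\Gamma(x)\cap\Gamma(x')$.

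\begin{lemma}\label{lem:lens} Uniformly in $\delta$, we have $\abs{\Lambda(x,x')}/\abs{\Gamma(x)}=e^{-\psi(\delta)m+o(m)}$, where
\[\psi'(\delta)=\int_P^A\frac{dz}{z-\delta+\delta^2}>0\qquad\text{and}\qquad\psi(P)=I-J.\]
Here $0\le J\le(g/A)^2$, and two independent uniform words of weight $a$ are at distance $2\lfloor Pm\rfloor$ with probability $e^{-Jm+o(m)}$.
\end{lemma}
\begin{proof} Entropies in this proof are in nats. Let $G(t)$ be the entropy of the distribution $(t-\delta,\delta,\delta,\bar t-\delta)$ on the pairs $(11,10,01,00)$. Let $(N,N')$ have this distribution with $t=p$, and let $Y$ be an independent bit with mean $q$. Then $(X,X')=(Y+N,Y+N')$ has this distribution with $t=\alpha$. Up to rounding, $\Gamma(x)$ is the conditional type class of $Y$ given $X$, and $\Lambda(x,x')$ is that of $Y$ given $(X,X')$. Hence
\[\psi(\delta)=H(Y|X)-H(Y|X,X')=G(\alpha)-G(p)-I.\]
Its derivative in $\delta$ is $\ln\frac{(\alpha-\delta)(\bar\alpha-\delta)}{(p-\delta)(\bar p-\delta)}$, which is the stated integral.

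At $\delta=P$ the bits $N,N'$ are independent, so $G(p)=2h(p)\ln2$ and $\psi(P)=I-J$ with $J=I(X;X')$. This mutual information is the exponent of the stated probability. It is at most the corresponding $\chi^2$ divergence, which is the square of the correlation $g/A$ between $X$ and $X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pack}] Let $K$ be an $\varepsilon$-packing and let $m$ be large. Subsets of packings are packings, and $r\le g/10$, so it is enough to prove the bound when $\abs K\le e^{gm/5}$.

Let $\tilde x\in\mathbb R^m$ be the unit vector in the direction of $x-(a/m)\mathbf 1$. If $d(x,x')=2\delta m$, then
\[\kappa(x,x'):=\langle\tilde x,\tilde x'\rangle=1-\delta/A+O(1/m).\]

{\bf The centers are nearly orthogonal or negatively correlated.} Let $\delta_1=P-P^2/8$. For $\delta\in[\delta_1,P]$, the denominator in the formula for $\psi'$ is at most $g+P^2/8+P^2\le1.14P^2$. So
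\[\psi(\delta_1)\le\psi(P)-\frac{P^2}{8}\cdot\frac{g}{1.14P^2}<I-\frac{g}{10}\le I-r.\]
A single pair with $\delta\le\delta_1$ would therefore overlap in more than an $\varepsilon$ fraction. It follows that distinct elements of $K$ have $\delta>\delta_1$, and hence
\begin{equation}\label{eq:orth}
\kappa(x,x')\le\frac{g+P^2/8}{A}+o(1)\le\frac A7.
\end{equation}

{\bf Each center has few neighbors.} Let $N_\delta(x)$ be the number of elements of $K$ at distance $2\delta m$ from $x\in K$. We claim that for each $\delta>0$ which corresponds to a positive $\kappa$,
\begin{equation}\label{eq:few}
N_\delta(x)\le\varepsilon\,e^{\psi(\delta)m+o(m)}.
\end{equation}

Fix one such neighbor $x'$, and let $y$ be uniform in $\Lambda(x,x')$. Let $v=\E[y]/k-\mathbf 1/m\in\mathbb R^m$. Summing over the four parts of the partition defined by $x$ and $x'$, and using $\delta\le A+o(1)$, we get
\[m\|v\|^2=\bar q^{\,2}\theta^2\Bigl(\frac1{\alpha-\delta}+\frac1{\bar\alpha-\delta}\Bigr)+o(1)\le\bar q^{\,2}\theta^2\Bigl(\frac1{\alpha^2}+\frac1{\bar\alpha^2}\Bigr)+o(1)\le\frac{\bar q^{\,2}\theta^2}{A^2}.\]
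Call $x''\in K$ {\em exceptional} if $\langle v,\tilde x''\rangle\ge\|v\|\sqrt A/2$. Suppose that there are $T$ exceptional words. The sum of their unit vectors has squared length at least $T^2A/4$, and at most $T+T^2A/7$ by~\eqref{eq:orth}. Thus $T\le10/A$.

If $x''$ is not exceptional, then
\[\frac{\E\abs{y\cap x''}}{k}=\alpha+\sqrt{Am}\,\langle v,\tilde x''\rangle+o(1)\le\alpha+\frac{\bar q\theta}{2}+o(1).\]
On the other hand, $y\in\Gamma(x'')$ requires $\abs{y\cap x''}/k=\bar p+o(1)=\alpha+\bar q\theta+o(1)$. The count $\abs{y\cap x''}$ is a sum of four independent hypergeometric variables with $k$ draws in total. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding},
\[\Pr[y\in\Gamma(x'')]\le e^{-k\bar q^{\,2}\theta^2/2+o(m)}\le e^{-gm/4+o(m)}.\]
As $\abs K\le e^{gm/5}$, a random point of $\Lambda(x,x')$ lies in $O(1)$ of the sets $\Gamma(x'')$ on average.

Now let $\Lambda_1,\Lambda_2,\dotsc$ be the sets $\Lambda(x,x')$ for the $N_\delta(x)$ neighbors. We have shown that $\sum_{l,l'}\abs{\Lambda_l\cap\Lambda_{l'}}=O(\sum_l\abs{\Lambda_l})$. By Cauchy--Schwarz,
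\[\varepsilon\abs{\Gamma(x)}\ge\Bigl|\bigcup_l\Lambda_l\Bigr|\ge\frac{(\sum_l\abs{\Lambda_l})^2}{\sum_{l,l'}\abs{\Lambda_l\cap\Lambda_{l'}}}=\Omega\Bigl(\sum_l\abs{\Lambda_l}\Bigr),\]
which proves~\eqref{eq:few}.
\medskip

{\bf A moment inequality.} Let $\kappa_0=g/A$ and $\beta=g\psi'(P)=g\ln(1+g/P^2)$. Let $\ell=\beta m+O(1)$ be an even integer. We first check that the function
\begin{equation}\label{eq:tangent}
\beta\ln(1-\delta/A)+\psi(\delta),\qquad\delta_1\le\delta<A,
\end{equation}
is largest at $\delta=P$. Its derivative has the sign of $(A-\delta)\psi'(\delta)-\beta$, which vanishes at $P$. For $z\in[P,A]$, the derivative of $(A-\delta)/(z-\delta+\delta^2)$ in $\delta$ has the sign of $(A-z)-\delta(2A-\delta)\le g-\delta A<0$. So $(A-\delta)\psi'(\delta)$ is decreasing, as required.

For every positive integer $l$, we have $\sum_{x,x'\in K}\kappa(x,x')^l=\|\sum_{x\in K}\tilde x^{\otimes l}\|^2\ge0$. Averaging the tensor over all permutations of the coordinates cannot increase its norm. Hence this sum is at least $\abs K^2$ times the mean of $\kappa^l$ over two independent uniform words of weight $a$. We use the first fact for $l=\ell+1$ and the second for $l=\ell$. Since $\ell$ is even, Lemma~\ref{lem:lens} gives
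\begin{equation}\label{eq:moment}
\sum_{x,x'\in K}\kappa(x,x')^\ell\Bigl(\kappa(x,x')+\frac1m\Bigr)\ge\abs K^2\kappa_0^\ell\,e^{-Jm-o(m)}.
\end{equation}

The pairs with $\kappa\le0$ contribute at most $\abs K^2m^{-\ell}$ to the left side, which is negligible compared with the right side. The pairs with $x=x'$ contribute at most $2\abs K$. By~\eqref{eq:few} and the maximality of~\eqref{eq:tangent} at $P$, the other pairs contribute at most $\abs K\varepsilon\kappa_0^\ell e^{\psi(P)m+o(m)}$. Since $J+\psi(P)=I$, we conclude that
\[\abs K\le e^{o(m)}\bigl(e^{Jm}\kappa_0^{-\ell}+\varepsilon e^{Im}\bigr).\]
The second term is $e^{rm}$. For the first, both $J$ and $\beta$ are at most $g^2/P^2$, so $J+\beta\ln(1/\kappa_0)\le(g^2/P^2)\ln(eA/g)\le r$.
\end{proof}

We will need to choose $\alpha$ to fit a given exponent.

\begin{lemma}\label{lem:alpha} Let $0<\nu<c/2$ and $\nu\le P^2/40$. There is an admissible $\alpha<1/2$ with $I-r=\nu\ln2$. Setting $\eta=r/\ln2$, we have
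\[1-h(\alpha)=c-\nu-\eta\qquad\text{and}\qquad\eta\le\nu.\]
If $\theta\le0.06$, then also $\eta\le c\sqrt\theta/2$.
\end{lemma}
\begin{proof} By~\eqref{eq:Ig} and~\eqref{eq:adm}, $r\le I/10$ for every admissible $\alpha$. The quantity $I-r$ is continuous in $\alpha$ and tends to $0$ as $\alpha\to p$. Consider the largest admissible $\alpha$. If it is $1/2$, then $I-r\ge0.9c\ln2>\nu\ln2$ there. Otherwise $g=P^2/(50L)$, and
\[I-r\ge g\bigl(\ln(1/A)-0.1\bigr)\ge0.9gL=0.018P^2>\nu\ln2.\]
So a suitable $\alpha$ exists, and $\eta\le\nu/9$.

If $\theta\le0.06$, then $P^2\ge0.062$ and $g\le\theta^2/4$. By~\eqref{eq:Ig}, $\eta/c\le r/I\le3\theta^2\ln(3/\theta^2)\le\sqrt\theta/2$.
\end{proof}

\subsection{Average error}
\label{sec:avg}

Fix a rich reading class, a value $\lambda$ as in (a) or (b), and a family with weak secrecy and average error at most $2^{-\lambda n}$. Note that $\log M\le n+1$ for large $n$.

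We split the coordinates into a {\em head} and a {\em tail}, and write $x=(x\hd,x\tl)$. The tail has length $m=\tau n+O(1)$, where either $\tau=1$ and the head is empty, or $C/c<\tau<1$. The adversary will spend his reads on imitating the receiver's view of the head. He does this by a simple case of channel simulation with shared randomness~\cite{BSST}.

\begin{lemma}\label{lem:head} For a suitable $m=\tau n+O(1)$, the adversary can obtain a word $\bZ$ such that $\bZ+\bX\hd$ has weight at most $p(n-m)$ and is independent of $(\bS,\bX)$. Moreover, $I(\bS;\bZ)=o(n)$.
\end{lemma}
\begin{proof} There is nothing to prove if $\tau=1$. Otherwise $(1-\tau)c<\rho_r$. By a union bound, there is a set of $\lceil b2^b/\binom b{\lfloor pb\rfloor}\rceil=2^{(c+o(1))b}$ or fewer words of length $b$ such that every word is within distance $pb$ of one of them. Let the length of the head be a multiple of $b$, and let $\Phi$ replace each block of $b$ bits by a nearest word of this set. For a large constant $b$, the value of $\Phi$ is described by at most $\lfloor\rho_rn\rfloor$ bits, each depending on $b$ coordinates.

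The adversary chooses a uniform shift $t$ and obtains $\bZ=\Phi(\bX\hd+t)+t$. Then $\bZ+\bX\hd=\Phi(W)+W$, where $W=\bX\hd+t$ is independent of $(\bS,\bX)$. Finally, $I(\bS;\bZ)\le I(\bS;\Phi(\bX\hd+t)\mid t)=o(n)$ by weak secrecy.
\end{proof}

Fix $0<\nu<\lambda/\tau$, so that $2^{-\lambda n}$ is exponentially smaller than $2^{-\nu m}$. We have $\nu<\lambda c/C$, that is,
\begin{equation}\label{eq:nu}
\nu<p^2c/40\ \text{ in case (a)},\qquad\nu<(\tfrac12-\sqrt\theta)\,c\ \text{ in case (b)}.
\end{equation}
Lemma~\ref{lem:alpha} applies in both cases. In case (a) this is because $c\le\theta^2\le\bar p^{\,2}$, and in case (b) it is because $c/2\le0.0014<P^2/40$. Let $\alpha$ and $\eta$ be as in that lemma. Let $\bU=\bX\tl+\bN$, where $\bN$ is an independent uniform word of weight $a$. The word $\bU$ appears only in the analysis. It is noisier than what the receiver gets, but it still nearly determines the message.

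\begin{lemma}\label{lem:list} There are sets $\mathcal L(z,u)$, each of at most $2^{\eta m+o(n)}$ messages, such that $\bS\in\mathcal L(\bZ,\bU)$ with probability $1-o(1)$.
\end{lemma}
\begin{proof} Let $\varepsilon=2^{-\nu m}$. Put $s$ in $\mathcal L(z,u)$ if there is a word $x$ of weight $a$ such that $D(z,u+y)=s$ for all but an $\varepsilon/4$ fraction of $y\in\Gamma(x)$.

Choose one such $x$ for each $s\in\mathcal L(z,u)$. These words are distinct. A point $y$ lying in $l\ge2$ of their sets $\Gamma(x)$ is decoded wrongly for at least $l-1\ge l/2$ of them. So the fraction of $\Gamma(x)$ covered by the other sets is at most $\varepsilon/2$ on average, and at least half of the words form an $\varepsilon$-packing. Theorem~\ref{thm:pack} now bounds $\abs{\mathcal L(z,u)}$.

Next, let $y$ be uniform in $\Gamma(\bN)$. The word $(\bZ,\bU+y)$ differs from $\bX$ by $(\bZ+\bX\hd,\bN+y)$. This vector has weight at most $pn$ and is independent of $(\bS,\bX)$, so an adversary can add an error with the same distribution. Hence $\Pr[D(\bZ,\bU+y)\ne\bS]\le2^{-\lambda n}$. By Markov's inequality, $x=\bN$ witnesses $\bS\in\mathcal L(\bZ,\bU)$, except with probability $4\cdot2^{-\lambda n}/\varepsilon=o(1)$.
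\end{proof}

\begin{lemma}\label{lem:entropy} Let $\cG$ be an event of probability at least $1/3$, and let $\mathbf W$ be any random word of length $m$. Then
\[\log M\le H(\bS\mid\bZ,\mathbf W,\cG)+m-H(\mathbf W\mid\bS,\bZ,\cG)+o(n).\]
In particular,
\begin{equation}\label{eq:master}
\log M\le(1+\eta)m-H(\bU\mid\bS,\bZ,\cG)+o(n).
\end{equation}
\end{lemma}
\begin{proof} By Lemma~\ref{lem:head},
\[\log M-o(n)\le H(\bS\mid\bZ)\le1+\Pr[\cG]\,H(\bS\mid\bZ,\cG)+(1-\Pr[\cG])\log M.\]
So $H(\bS\mid\bZ,\cG)\ge\log M-o(n)$. The first claim follows because $I(\bS;\mathbf W\mid\bZ,\cG)\le m-H(\mathbf W\mid\bS,\bZ,\cG)$. For the second, Lemma~\ref{lem:list} and Fano's inequality give $H(\bS\mid\bZ,\bU,\cG)\le\eta m+o(n)$.
\end{proof}

\begin{cor}\label{cor:avg} For a rich reading class and $\lambda$ as in (a) or (b), a family with weak secrecy and average error at most $2^{-\lambda n}$ has rate at most $C-\lambda$.
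\end{cor}
\begin{proof} In~\eqref{eq:master}, let $\cG$ be the sure event. We have $H(\bU\mid\bS,\bZ)\ge H(\bN)=h(\alpha)m-o(n)$, so $\log M\le(c-\nu)m+o(n)$. Letting $\nu\to\lambda/\tau$ bounds the rate by $\tau c-\lambda$. Now take $\tau=1$ if $\rho_r=0$, and let $\tau\to C/c$ otherwise.
\end{proof}

\begin{rmk} If the error is only assumed to vanish, we can apply Lemma~\ref{lem:entropy} with $\mathbf W$ equal to $\bX\tl$ plus a uniform word of weight $\lfloor pm\rfloor$. Fano's inequality then bounds the rate by $C$. Together with Section~\ref{sec:lb}, this shows that $C$ is the secrecy capacity for every small and rich class.
\end{rmk}

\subsection{Maximal error}
\label{sec:max}

We keep the notation of Section~\ref{sec:avg}, and now assume that the maximal error is at most $2^{-\lambda n}$. Let $\mu_{s,z}$ be the distribution of $\bX$ given $\bS=s$ and $\bZ=z$, and let
\[\mathrm{err}(s,z)=\max_{\abs e\le pn}\mu_{s,z}\{x:D(x+e)\ne s\}.\]
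For each $s$, some adversary obtains $\bZ$ and adds the error vector which attains $\mathrm{err}(s,\bZ)$. So $\E[\mathrm{err}(\bS,\bZ)]\le2^{-\lambda n}$. Call $(s,z)$ {\em safe} if $\mathrm{err}(s,z)\le n2^{-\lambda n}$. Then $(\bS,\bZ)$ is safe with probability at least $1-1/n$.

The next lemma applies the symmetrization attack for arbitrarily varying channels (see~\cite{CN}) inside a single ball.

\begin{lemma}\label{lem:sym} Fix $z$ and $u\in\{0,1\}^m$. There is at most one message $s$ such that $(s,z)$ is safe and
\[\mu_{s,z}\{x:d(x\tl,u)\le pm\}>2n2^{-\lambda n}.\]
\end{lemma}
\begin{proof} Suppose that $s_1$ and $s_2$ are two such messages. Draw $x_1$ and $x_2$ independently from $\mu_{s_1,z}$ and $\mu_{s_2,z}$, each conditioned on the displayed event. By Lemma~\ref{lem:head}, both words are within distance $pn$ of $v=(z,u)$.

Let $y=x_1+x_2+v$. By symmetry we may assume that $D(y)\ne s_1$ with probability at least $1/2$. The same then holds for some fixed value of $x_2$. The vector $e=x_2+v$ has weight at most $pn$, and it shows that $\mathrm{err}(s_1,z)>n2^{-\lambda n}$. This is a contradiction.
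\end{proof}

We now separate clustered encodings from spread ones. Set
\[\zeta=p^2/2\ \text{ in case (a)},\qquad\zeta=\tfrac12-\tfrac34\sqrt\theta\ \text{ in case (b)}.\]
By~\eqref{eq:nu} and Lemma~\ref{lem:alpha}, we have $\nu\le\zeta(c-\eta)$ in both cases. Equivalently,
\begin{equation}\label{eq:zeta}
\bigl(1-h(\alpha)\bigr)\frac{\zeta}{1-\zeta}\ge\nu.
\end{equation}

\begin{defn} The {\bf cluster} of $x$ is the set of words whose tail is within distance $\zeta m$ of $x\tl$. A triple $(s,z,x)$ is {\bf heavy} if the cluster of $x$ has measure at least $2^{-\nu m}$ under $\mu_{s,z}$. Otherwise it is {\bf light}.
\end{defn}

\begin{lemma}\label{lem:light} If $(\bS,\bZ,\bX)$ is light with probability at least $1/2$, then $\log M\le(c-2\nu)m+o(n)$.
\end{lemma}
\begin{proof} We first bound the intersection of two spheres of radius $a$ whose centers are at distance $\sigma m$, where $\sigma>\zeta$. The function $\varphi(t)=1-h((1-t)/2)$ is a power series in $t^2$ with positive coefficients and no constant term. So $\varphi(t)/t^2$ is increasing. A word on both spheres differs from the centers in exactly $a-\sigma m/2$ of the coordinates where they agree. If there is such a word, then the logarithm of their number is at most
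\[m-(1-\sigma)m\,\varphi\Bigl(\frac{1-2a/m}{1-\sigma}\Bigr)\le m-\frac{1-h(a/m)}{1-\zeta}\,m.\]
By~\eqref{eq:zeta}, the intersection is at most a $2^{-\nu m+o(m)}$ fraction of either sphere.

Let $\cG$ be the event that $(\bS,\bZ,\bX)$ is light, and let $\chi=\chi(s,z)$ be its probability given $\bS=s$ and $\bZ=z$. Take two independent copies of $(\bX,\bU)$, conditioned on $s$, $z$ and $\cG$. The second copy of $\bX$ lies in the cluster of the first with probability at most $2^{-\nu m}/\chi$. So the two copies of $\bU$ are equal with probability at most
\[\binom ma^{-1}\bigl(2^{-\nu m}/\chi+2^{-\nu m+o(m)}\bigr).\]
Entropy is at least the negative logarithm of the collision probability. Also, $\E[\log(1/\chi)\mid\cG]=\E[\chi\log(1/\chi)]/\Pr[\cG]\le2$. Therefore
\[H(\bU\mid\bS,\bZ,\cG)\ge\bigl(h(\alpha)+\nu\bigr)m-o(n),\]
and~\eqref{eq:master} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:heavy} If $(\bS,\bZ,\bX)$ is heavy with probability at least $1/2$, then $\log M\le(c-2\nu)m+o(n)$.
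\end{lemma}
\begin{proof} Let $\cG$ be the event that $(\bS,\bZ,\bX)$ is heavy and $(\bS,\bZ)$ is safe. It has probability at least $1/3$ for large $n$.
\smallskip

{\bf Case (a).} Let $(s_1,z,x_1)$ and $(s_2,z,x_2)$ be outcomes in $\cG$ with $s_1\ne s_2$. Then $d(x_1\tl,x_2\tl)>2(p-\zeta)m-2$. Otherwise the tails of both clusters would lie within distance $pm$ of a midpoint, contradicting Lemma~\ref{lem:sym}.

Define $\alpha'\in(p,1/2)$ by $h(\alpha')=h(p)+2\nu$. Applying~\eqref{eq:Ig} to $\alpha'$ gives
\[\alpha'(1-\alpha')\le P+\nu<p-\zeta.\]
Let $\mathbf W$ be $\bX\tl$ plus an independent uniform word of weight $\lfloor\alpha'm\rfloor$. By the Johnson bound, a sphere of this radius contains only $O(1)$ words at pairwise distance greater than $2(p-\zeta)m-2$. Hence $H(\bS\mid\bZ,\mathbf W,\cG)=O(1)$. Lemma~\ref{lem:entropy} gives $\log M\le(1-h(\alpha'))m+o(n)$, which is the claim.
\smallskip

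{\bf Case (b).} We show that for each $z$, at most $m+1$ messages occur in $\cG$. Write tails as vectors in $\{\pm1\}^m$. For each message $s$ which occurs, choose a heavy triple $(s,z,x)$, and let $v_s\in[-1,1]^m$ be the mean tail under $\mu_{s,z}$ conditioned on the cluster of $x$. Then $\langle v_s,x\tl\rangle\ge(1-2\zeta)m$, so $\|v_s\|^2\ge(1-2\zeta)^2m=\frac94\theta m$.

Among any $m+2$ vectors in $\mathbb R^m$, two have a nonnegative inner product. Suppose that $v_{s_1}$ and $v_{s_2}$ do. Choose $u\in\{\pm1\}^m$ with independent coordinates and mean $(v_{s_1}+v_{s_2})/2$. Each $\langle u,v_{s_i}\rangle$ has mean at least $\frac98\theta m$ and variance at most $m$. So we can fix $u$ with $\langle u,v_{s_i}\rangle\ge1.1\,\theta m$ for $i=1,2$.

Inner products of tails are at most $m$. Hence at least a $\theta/10$ fraction of the mass of each cluster has inner product at least $\theta m$ with $u$, which means distance at most $pm$ from $u$. Since $(\theta/10)2^{-\nu m}>2n2^{-\lambda n}$ for large $n$, this contradicts Lemma~\ref{lem:sym}.

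Thus $H(\bS\mid\bZ,\cG)\le\log(m+1)$. Lemma~\ref{lem:entropy}, with $\mathbf W$ independent and uniform, gives $\log M=o(n)$.
\end{proof}

One of the two lemmas applies at each length $n$. Taking the same limits as in Corollary~\ref{cor:avg}, we obtain the following.

\begin{cor}\label{cor:max} For a rich reading class and $\lambda$ as in (a) or (b), a family with weak secrecy and maximal error at most $2^{-\lambda n}$ has rate at most $C-2\lambda$.
\end{cor}

\subsection{Coordinate reads}

We now prove the upper bound in Theorem~\ref{thm:coord}. Take $\tau=1$ and $\nu<\lambda$. With an empty head, Lemma~\ref{lem:list} uses no reads, and it gives $H(\bS\mid\bU)\le\eta n+o(n)$. Let $\bU'$ be the output of a $\mathrm{BSC}(\alpha)$ on $\bX$. We can couple the two noise vectors so that $\E\,d(\bU,\bU')=O(\sqrt n)$. Then $H(\bU\mid\bU')=o(n)$, and so $H(\bS\mid\bU')\le\eta n+o(n)$.

Let $\bV$ reveal each coordinate of $\bX$ independently with probability $\rho_r$. The number of coordinates revealed beyond $\lfloor\rho_rn\rfloor$ has mean $O(\sqrt n)$, so weak secrecy gives $I(\bS;\bV)=o(n)$. The converse of Csisz\'ar and K\"orner~\cite{bcc} shows that
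\[I(\bS;\bU')-I(\bS;\bV)\le n\max\bigl[I(T;U)-I(T;V)\bigr],\]
where the maximum is over Markov chains $T-X-(U,V)$ for a single use of the two channels.

Let $F(t)=h(t\bar\alpha+\bar t\alpha)-h(\alpha)-\rho_rh(t)$. The bracket equals $F(\Pr[X=1])-\E\,F(\Pr[X=1\mid T])$, so it is at most $\max F-\min F$. Write $c'=1-h(\alpha)$, and note that $c'\ge c-2\lambda>\rho_r$. For $t\le1/2$,
\[2tc'\le h(t\bar\alpha+\bar t\alpha)-h(\alpha)\le c'h(t).\]
The left inequality holds by concavity in $t$, and the right one by convexity in $h(t)$~\cite{WZ}. As $F(t)=F(\bar t)$, we get $\max F\le c'-\rho_r$ and
\[-\min F\le\max_t\bigl[\rho_rh(t)-2tc'\bigr]=\rho_r\log\bigl(1+2^{-2c'/\rho_r}\bigr).\]
The rate is at most $\eta+\max F-\min F$, and $\eta+c'-\rho_r=C-\nu$. Letting $\nu\to\lambda$ gives the bound.

\section{Rate lower bound}
\label{sec:lb}

We use a randomly chosen stochastic code, as in~\cite{wang}, and keep track of the exponent. Together with Section~\ref{sec:ub}, the next theorem completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:coord}.

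\begin{thm}\label{thm:lower} For every small reading class and every $0<\lambda<C/2$, we have $\Rmax(\lambda)\ge C-2\lambda$ and $\Ravg(\lambda)\ge C-\lambda$.
\end{thm}

Fix $0<\xi<(C-2\lambda)/2$. Each message is given $N$ codewords, where
\[N=\lceil2^{(\rho_r+\lambda+\xi)n}\rceil\ \text{ for maximal error},\qquad N=\lceil2^{(\rho_r+\xi)n}\rceil\ \text{ for average error}.\]
There are $M=\lfloor2^{(c-\lambda-\xi)n}/N\rfloor$ messages, so the rates are $C-2\lambda-2\xi$ and $C-\lambda-2\xi$. The $T=MN$ codewords $x_1,\dotsc,x_T$ are independent and uniform. The encoder sends a random codeword of the message, and the decoder outputs the message of a nearest codeword.

For a cell $Q$, let $\omega(Q)=\max(\abs Q/2^n,2^{-\rho_rn})$. For any one function $f$, these numbers sum to at most $2$ over its cells. Each bad event below has probability $\exp(-2^{\Omega(n)})$. Since the class is small, we can take a union bound over all cells, messages and error vectors.

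\subsection{Secrecy}

Fix a message and a cell $Q$, and note that $\omega(Q)N\ge2^{\xi n}$. By the Chernoff bound, the fraction of the message's codewords which lie in $Q$ is within $\omega(Q)2^{-\xi n/3}$ of $\abs Q/2^n$, except with probability $2\exp(-2^{\xi n/3}/3)$.

When this holds for all messages and cells, the distribution of $f(\bX)$ given any message is within total variation distance $2^{-\xi n/3}$ of the distribution of $f$ on a uniform word. The same is then true for any mixture of messages. By continuity of entropy, $I(\bS;f(\bX))=O(n2^{-\xi n/3})$ for every distribution of $\bS$.

\subsection{Reliability}

Say that an error vector $e$ {\em disturbs} the index $i$ if $d(x_i+e,x_j)\le pn$ for some $j\ne i$. A codeword which is not disturbed is decoded correctly. We expose the codewords one at a time, following~\cite{CN}.

\begin{lemma}\label{lem:disturb} Fix a cell $Q$, an error vector $e$, and a set $G$ of at least $2^{(\rho_r+\lambda+\xi)n}$ indices. Except with probability $\exp(-2^{\Omega(n)})$, the vector $e$ disturbs at most $\frac12\omega(Q)\abs G2^{-\lambda n}$ of the indices $i\in G$ with $x_i\in Q$.
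\end{lemma}
\begin{proof} Write $\omega=\omega(Q)$. We count the indices $i$ which are disturbed by some $j<i$. Those with $j>i$ are counted in the same way after reversing the order.

Let $Y_j$ be the fraction of $\{0,1\}^n$ which lies in $Q$ and within distance $pn$ of $x_j+e$. The $Y_j$ are independent, lie in $[0,2^{-cn}]$, and have mean at most $\omega2^{-cn}$. Let $\pi=2\omega T2^{-cn}$. By the Chernoff bound, $\sum_jY_j\le\pi$ except with probability $\exp(-\omega T/3)$, and $\omega T\ge2^{\xi n}$.

For $i\in G$, let $E_i$ be the event that $x_i\in Q$, that $d(x_i+e,x_j)\le pn$ for some $j<i$, and that $\sum_{j<i}Y_j\le\pi$. Given $x_1,\dotsc,x_{i-1}$, this event has probability at most $\pi$. Let $l=\lceil\frac14\omega\abs G2^{-\lambda n}\rceil\ge2^{\xi n}/4$. The probability that at least $l$ of the $E_i$ occur is at most
\[\binom{\abs G}{l}\pi^l\le\Bigl(\frac{3\abs G\pi}{l}\Bigr)^l\le\bigl(24\cdot2^{-\xi n}\bigr)^l.\]
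Adding the counts for the two orders proves the lemma.
\end{proof}

A deterministic adversary chooses $f$ and one error vector for each cell of $f$. Summing Lemma~\ref{lem:disturb} over these cells, we see that he disturbs at most a $2^{-\lambda n}$ fraction of $G$. A randomized adversary is a mixture of deterministic ones. For maximal error, we let $G$ range over the index sets of the individual messages. For average error, we let $G$ be the set of all indices, which is large enough because $2\xi<C-2\lambda$. This proves Theorem~\ref{thm:lower}.

\section{Capacity under arbitrary leakage}
\label{sec:leak}

We prove Corollary~\ref{cor:leak} by reducing it to the case $\rho_r=0$ of the results above. Let $B=2^{\lfloor\lambda n\rfloor}$. A deterministic adversary in the corollary amounts to a list of $B$ error vectors, fixed in advance, together with a rule for choosing one of them after seeing all of $\bX$.
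\medskip

{\bf Lower bounds.} Apply Theorem~\ref{thm:lower} with $\rho_r=0$ and an exponent $\lambda'$ slightly larger than $\lambda$. By a union bound over the list, the error is at most $B2^{-\lambda'n}=o(1)$. For average error, each of the $T$ codewords can serve as its own message, which gives a deterministic code.
\medskip

{\bf Upper bounds.} We use the following observation. Suppose that each word $x$ in some set has a set of bad error vectors, and that all of these have probability at least $n/B$ under one distribution. Then $B$ samples from that distribution miss a given bad set with probability at most $e^{-n}$. So some list of size $B$ contains a bad vector for every such $x$.

Consider a code with maximal error less than $1$, and fix a message $s$. No list contains, for every $x$, a vector $e$ with $D(x+e)\ne s$. By the observation, every distribution on vectors of weight at most $pn$ therefore admits an $x$ with $\Pr_e[D(x+e)\ne s]<n/B$. By the minimax theorem, there is a distribution on $x$ such that $\Pr_x[D(x+e)\ne s]\le n/B$ for every such $e$. Using these distributions as the encoder gives a code for $\rho_r=0$ with maximal error $n/B$. Corollary~\ref{cor:max}, applied with exponents tending to $\lambda$ from below, bounds the rate by $c-2\lambda$.

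Now consider a family with vanishing average error, and let $e$ be uniform of weight $\lfloor pn\rfloor$. By the observation, some adversary changes the decoded value of every $x$ with $\Pr_e[D(x+e)\ne D(x)]\ge n/B$. Call a message $s$ {\em good} if some $x$ has $\Pr_e[D(x+e)\ne s]<n/B$. If $s$ is not good, then each of its encodings is decoded wrongly either under this adversary or under the adversary who does nothing. Hence all but an $o(1)$ fraction of the messages are good. Their witnesses $x$ form a code with error less than $n/B$ under the random vector $e$. For $\rho_r=0$ this is the only attack used to prove Corollary~\ref{cor:avg}, since the vector $\bN+y$ in Lemma~\ref{lem:list} is uniform of weight $\lfloor pn\rfloor$. So the rate is at most $c-\lambda$.

\section{Conclusion}
\label{sec:conc}

For small and rich reading classes, and for $\lambda$ in the range of Theorem~\ref{thm:main}, error $2^{-\lambda n}$ costs exactly $2\lambda$ in rate under maximal error and $\lambda$ under average error. We leave three questions open.
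\medskip

\noindent{\bf Lower rates.} For small $\rho_w$, our range of $\lambda$ is much shorter than the range in which we expect the formulas to hold. For $\rho_r=0$, an upper bound on $\Rmax(\lambda)$ is also an upper bound on the rate of codes which correct every pattern of $\rho_wn$ errors. A large extension of the range would therefore bear on that classical problem.
\medskip

\noindent{\bf Coordinate reads.} Theorem~\ref{thm:coord} is not exact. Against an adversary who reads coordinates, the encoder can buy secrecy cheaply by adding noise of its own. Our argument accounts for this noise only up to the additive term in that theorem.
\medskip

\noindent{\bf Efficient codes.} The codes of Section~\ref{sec:lb} have no efficient encoder or decoder. We do not know whether the optimal exponents can be attained in polynomial time, even for $\rho_r=0$.

\end{document}
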